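# A Dimension-Free Spectral Condition for In-Order Asynchronous Pricing in Large-Scale Coupled Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—Niu and Li proposed a marginal-cost pricing algorithm for resource allocation with a coupled cost, and proved that it converges asynchronously when the absolute row sums of the cost Hessian are small. We give a weaker condition for the same algorithm, assuming strongly concave utilities and in-order replies, with no bound on delays. The normalized cost may be the sum of a part with Hessian row sums at most $\alpha$ and a part whose Hessian stays between $-M$ and $M$, for a fixed matrix $M$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots\ge0$. Convergence is geometric per epoch whenever $\alpha+22\sum_k\lambda_k/k<1$. Neither the condition nor the rate involves the number of users. For every positive spectrum with $\sum_k\lambda_k/k>2+\pi$, we construct a convex quadratic instance that oscillates, so the spectral term is optimal up to a universal constant.**

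## I. Introduction

Pricing lets a provider allocate resources without learning the utilities of its users. In the algorithm of Niu and Li [1], each user reports the demand that maximizes its surplus, and the provider moves that user's price towards the current marginal cost. In a large system the reports arrive at different times, so the marginal cost is computed from demands of different ages.

The main guarantee in [1] is its Proposition 2. For utilities $U_i$ and cost $C$, the unrelaxed algorithm is a maximum-norm contraction if

$$\sum_{j=1}^n|\partial_{x_jx_i}C(x)|<\min_z|U_i''(z)|\quad\text{for all } i \text{ and } x. \tag{1}$$

Asynchronous convergence then follows from the general theory in [2]. With the best choice of weights, conditions of this kind are necessary for linear iterations under unrestricted delays [3]. However, they ignore cancellation among the entries of the Hessian. They can fail as users are added, even when the eigenvalues of the Hessian are small and decay.

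In this paper, we show that the cancellation can be used once each user's replies are processed in order. The relevant quantity is the *Macaev norm* of a positive semidefinite matrix,

$$\omega(M)=\sum_{k\ge1}\frac{\lambda_k(M)}{k},\qquad \lambda_1(M)\ge\lambda_2(M)\ge\cdots. \tag{2}$$

For in-order replies and strongly concave utilities, we obtain three results. *First*, a cost satisfying (1) may be perturbed by any cost whose Hessian is dominated by a fixed matrix of small Macaev norm. The algorithm still converges, for every relaxation parameter and at a rate independent of the number of users (Theorem 1). *Second*, the Macaev norm gives the right threshold for every spectrum, up to a universal constant (Theorem 2). *Third*, the new condition covers instances whose best weighted row-sum bound is arbitrarily large, and on which reordered replies prevent convergence (Proposition 3).

Sec. II describes the model. Sec. III introduces a norm on whole trajectories and derives the convergence conditions. Sec. IV uses quadratic programs to show sharpness and to compare with row-sum conditions. Sec. V treats costs shared by overlapping groups. Sec. VI discusses related work, and Sec. VII concludes. The proofs are in the appendices.

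## II. Asynchronous Pricing in a Coupled System

As in [1], the problem is

$$\max_{x\in Q}\ \sum_{i=1}^nU_i(x_i)-C(x),\qquad Q=\prod_i[a_i,b_i]. \tag{3}$$

All functions are twice continuously differentiable, $C$ is convex, and each $U_i$ is concave with $\sigma_i=\min_z|U_i''(z)|>0$. Condition (1) also requires $\sigma_i>0$. At price $p_i$, user $i$ demands

$$X_i(p_i)=\arg\max_{x_i\in[a_i,b_i]}U_i(x_i)-p_ix_i.$$

Let $x^*$ be the unique solution of (3), and let $p^*=\nabla C(x^*)$. The first-order conditions give $X(p^*)=x^*$.

Let $D=\operatorname{diag}(\sigma_i)$. Using $D^{1/2}x$ and $D^{-1/2}p$ as the variables leaves the algorithm below unchanged and makes $U_i''\le-1$. **We use these normalized units from now on.** Each $X_i$ is then nonincreasing and 1-Lipschitz, and a Hessian $H$ in the original units becomes $D^{-1/2}HD^{-1/2}$.

*Algorithm 1 (Niu and Li [1]):* Fix $\gamma\in(0,1]$. At time $t\ge0$ the provider holds one vector of reported demands,

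$$x_i(t)=X_i\big(p_i(\tau_i(t))\big),\qquad 0\le\tau_i(t)\le t.$$

It updates price $i$ at the times in a set $\mathcal T_i\subseteq\{1,2,\dots\}$. For $t\ge1$,

$$p_i(t+1)=\begin{cases}(1-\gamma)p_i(t)+\gamma\nabla_iC(x(t)),&t\in\mathcal T_i,\\ p_i(t),&t\notin\mathcal T_i.\end{cases} \tag{4}$$

The vectors $p(0)$ and $p(1)$ are arbitrary, so the provider may start with replies to older prices. The usual start is $p(0)=p(1)$.

*Assumption 1:* For every $i$, the set $\mathcal T_i$ is infinite, $\tau_i(t)\to\infty$, and $\tau_i$ is nondecreasing.

The first two requirements are those of total asynchrony [2]. The third is our additional hypothesis. It holds on first-in-first-out links, and elsewhere it can be enforced by numbering messages and discarding overtaken ones. No user has to wait for another.

We measure progress in *epochs*. Put $t_0=0$. Given $t_m$, let $s_m$ be the first time with $\tau_j(s_m)\ge t_m$ for all $j$. Let $t_{m+1}$ be the first time such that every $\mathcal T_i$ meets $[s_m,t_{m+1})$. Thus in one epoch every user reports and then every price is updated. All epochs are finite under Assumption 1.

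## III. Convergence Conditions

### A. A Norm on Trajectories

Let $f=(f(0),\dots,f(T))$ be a finite real sequence, *padded* by $f(-1)=f(T+1)=0$. Define

$$V(f)=\sum_{t=0}^{T+1}|f(t)-f(t-1)|,\qquad E_f(\delta)=\min\{V(g):\max_t|f(t)-g(t)|\le\delta\},$$

where $g$ ranges over padded sequences of the same length. Set

$$N(f)=\Big(\int_0^\infty E_f(\delta)\,d\delta\Big)^{1/2}. \tag{5}$$

This is a real interpolation norm between bounded variation and the maximum norm, studied by Pisier and Xu [4]. For a sequence of vectors, put $N(f)^2=\sum_iN(f_i)^2$. We write $\|\cdot\|$ for the Euclidean norm.

A *resampling* of $f$ is a finite sequence $f\circ u$, where $u$ is nondecreasing with values in $\{-1,\dots,T+1\}$.

*Lemma 1:* For real sequences, the following hold.

(a) $N$ is a norm on sequences of a given length. Moreover $N(f)\ge\max_t|f(t)|$, with equality for sequences of length one.

(b) Resampling does not increase $N$.

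(c) If $\varphi$ is $L$-Lipschitz and $\varphi(0)=0$, then $N(\varphi\circ f)\le LN(f)$.

*Proof:* See Appendix A. ∎

By (b), in-order delays do not increase $N$, even when they differ between users. It remains to control the marginal cost.

*Definition 1:* A function $F$ on $Q$ has *coupling at most $\rho$* if $F=F_1+F_2$, with both parts twice continuously differentiable, and there are weights $v_i>0$, a number $\alpha\ge0$ and a matrix $M\succeq0$ such that

$$\sum_j|\partial_{x_jx_i}F_1(x)|\,v_j\le\alpha v_i\quad\text{for all } i \text{ and } x\in Q, \tag{6}$$

$$-M\preceq\nabla^2F_2(x)\preceq M\quad\text{for all } x\in Q, \tag{7}$$

$$\alpha+22\,\omega(M)\le\rho. \tag{8}$$

The parts need not be convex. The matrix $M$ must be the same for all $x$.

*Proposition 1:* If $F$ has coupling at most $\rho$, then every finite sequence $x(\cdot)$ in $Q$ satisfies

$$N\big(\nabla F(x(\cdot))-\nabla F(x^*)\big)\le\rho\,N\big(x(\cdot)-x^*\big). \tag{9}$$

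*Proof:* See Appendix A. ∎

### B. Convergence of Algorithm 1

*Theorem 1:* Suppose that Assumption 1 holds and that $C$ has coupling at most $\rho<1$. Let $\gamma\in(0,1]$ and $\theta=1-\gamma(1-\rho)$. Then, for all $m\ge0$ and $t\ge t_m$,

$$\|X(p(t))-x^*\|\le\|p(t)-p^*\|\le\frac{\theta^m}{1-\theta}\big(\|p(0)-p^*\|+\|p(1)-p^*\|\big). \tag{10}$$

*Proof:* See Appendix A. ∎

Since $Q$ is compact, condition (1) is the special case $F_2=0$, $M=0$, $v_i=\sqrt{\sigma_i}$. At the other extreme, $F_1=0$ gives a purely spectral condition:

$$\nabla^2C(x)\preceq M\ \text{ on } Q,\qquad \sum_k\frac{\lambda_k(M)}k<\frac1{22}. \tag{11}$$

Very slow spectral decay makes this condition uniform in $n$. For example, $\lambda_k\le c/\ln^2(k+1)$ suffices for a small universal constant $c$.

### C. Convergence with a Large Separable Cost

Suppose that a price is updated only after its own user has answered it, while the other demands may still be arbitrarily old. Relaxation then absorbs a separable convex cost of any size.

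*Proposition 2:* Suppose that Assumption 1 holds and that $\tau_i(t)=t$ for all $i$ and $t\in\mathcal T_i$. Let $C(x)=\sum_ic_i(x_i)+F(x)$, where $0\le c_i''\le\ell$ and $F$ has coupling at most $\rho<1$. If $0<\gamma\le2/(2+\ell)$, then (10) holds with $\theta=1-\gamma(1-\rho)$.

*Proof:* See Appendix A. ∎

Proposition 3 of [1] also treats relaxation. It assumes a sign condition on the off-diagonal sums, an interior optimum and a start at a corner of $Q$. Proposition 2 needs none of these, but it bounds the size of the coupling, so neither statement contains the other.

## IV. Quadratic Programming: Sharpness and Comparisons

For a positive definite matrix $H$, consider

$$U_i(x_i)=-\tfrac12x_i^2,\qquad C(x)=\tfrac12x^{\mathsf T}Hx,\qquad Q=[-1,1]^n. \tag{12}$$

Here $x^*=p^*=0$. A user demands $-1$ at prices $p_i\ge1$ and $+1$ at prices $p_i\le-1$. Adding $cx_i$ to each $U_i$ and $c\sum_ix_i$ to $C$ only shifts the prices by $c$. The examples can therefore be made increasing, as [1] requires.

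*Theorem 2:* Let $\lambda_1\ge\dots\ge\lambda_n>0$ satisfy $\sum_k\lambda_k/k>2+\pi$. There are matrices $0\prec H\preceq M$, where $M$ has these eigenvalues, with the following property. For every $\gamma\in(0,1]$, Algorithm 1 fails to converge on (12) for some $p(0),p(1)$ and some schedule satisfying Assumption 1.

*Proof:* See Appendix B. ∎

Hence no condition that uses only the eigenvalues of $M$ can enlarge the region (11) by a factor of more than $22(2+\pi)$, whatever the shape of the spectrum. For row-sum conditions, the obstruction is instead the Euclidean norm of the spectrum.

*Proposition 3:* Let $n$ be a power of two and $\lambda_1\ge\dots\ge\lambda_n>0$. There are matrices $0\prec H\preceq M$, where $M$ has these eigenvalues, such that all absolute row sums of $H$ equal one number

$$R\ge\tfrac16\Big(\sum_k\lambda_k^2\Big)^{1/2}.$$

If $R>1$ and the $\tau_i$ need not be nondecreasing, then for every $\gamma\in(0,1]$ some totally asynchronous run on (12) fails to converge.

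*Proof:* See Appendix B. ∎

### A. Discussions

Take $\lambda_k=k^{-1/4}/120$ in Proposition 3. Then $22\,\omega(M)\le11/12$, so Theorem 1 with $\gamma=1$ gives the rate $11/12$ per epoch for every $n$. In contrast, the matrix $(|H_{ij}|)$ has spectral radius $R\ge n^{1/4}/720$. For large $n$, no weighted version of (1) holds, and the ordering assumption cannot be dropped. This comparison is asymptotic, and we have not optimized the constants.

Condition (11) also fits the bandwidth reservation cost in [1, Sec. VII]. That cost is linear plus $c\sqrt{x^{\mathsf T}\Sigma x}$, where $c>0$ and $\Sigma$ is the demand covariance matrix. On a box where $x^{\mathsf T}\Sigma x\ge s^2>0$, its Hessian lies between $0$ and $c\Sigma/s$. Theorem 1 thus applies when $22c\,\omega(\Sigma)<s$ in normalized units. Such a box must exclude the origin, unlike the box used in the simulations of [1].

## V. Handling Overlapping Coupled Objectives

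A provider may run many facilities, each serving a group of users. A user then only needs to account for the facilities that it uses.

*Proposition 4:* Let $C=F_1+\sum_gC_g$ be a finite sum, where $F_1$ satisfies (6). Suppose that $C_g$ depends only on the users in a set $S_g$, and that $-M_g\preceq\nabla^2C_g\preceq M_g$ on $Q$ for a fixed matrix $M_g$. If Assumption 1 holds and

$$\rho:=\alpha+22\max_i\sum_{g:\,i\in S_g}\omega(M_g)<1,$$

then the conclusion of Theorem 1 holds.

*Proof:* See Appendix B. ∎

## VI. Related Work

The classical theory of total asynchrony rests on weighted maximum norms and nested boxes [2], [3], [5], [6]. Chazan and Miranker [3] showed that a linear iteration converges under all delays exactly when the entrywise absolute value of its matrix has spectral radius below one. Feyzmahdavian and Johansson [7] give sharper rates for maximum-norm pseudo-contractions. These results allow reordered messages. Theorem 1 does not, and this is why it can pass the threshold of [3].

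Euclidean analyses usually restrict the schedule in other ways. Avron, Druinsky and Gupta [8] and Carson and Ma [9] assume random coordinate choices and bounded delays. Hannah and Yin [10] allow unbounded delays, with random coordinates and stepsizes that depend on the delays or their distribution. Our schedules are deterministic, and $\gamma$ does not depend on them.

Our tools come from analysis. Pisier and Xu [4] (see also [11, Ch. 12]) showed that the $d$-dimensional subspaces of the space defined by (5) are within $O(\log d)$ of Euclidean space. This is the closest antecedent of Proposition 1. It accounts for the logarithm $\omega(I)\approx\ln n$ in the case of linear maps with a flat spectrum. Our contribution is the estimate for nonlinear maps and arbitrary spectra, free of $n$, together with the resulting convergence theorem and its converse.

The point-deletion step in our proof is due to Young [12], and Łochowski [13] developed Young's inequality in terms of truncated variation. The treatment of $F_1$ is a standard nonlinear interpolation argument [14]. The norm (2) arose in Macaev's work on triangular truncation [15]. The example in Theorem 2 adapts the Hilbert-matrix example from that subject [16].

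## VII. Concluding Remarks

With strongly concave utilities and in-order replies, marginal-cost pricing tolerates a row-sum bounded coupling plus a coupling of small Macaev norm, regardless of the number of users and the length of the delays. The spectral term is sharp up to a constant. We have not determined the best constant, nor characterized convergence for each individual Hessian.

## References

[1] D. Niu and B. Li, "An Efficient Distributed Algorithm for Resource Allocation in Large-Scale Coupled Systems," in *Proc. of IEEE INFOCOM*, 2013.

[2] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*. Prentice Hall, 1989.

[3] D. Chazan and W. Miranker, "Chaotic Relaxation," *Linear Algebra and its Applications*, vol. 2, 1969.

[4] G. Pisier and Q. Xu, "Random Series in the Real Interpolation Spaces between the Spaces $v_p$," in *Lecture Notes in Mathematics*, vol. 1267, Springer, 1987.

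[5] G. M. Baudet, "Asynchronous Iterative Methods for Multiprocessors," *Journal of the ACM*, vol. 25, 1978.

[6] A. Frommer and D. B. Szyld, "On Asynchronous Iterations," *Journal of Computational and Applied Mathematics*, vol. 123, 2000.

[7] H. R. Feyzmahdavian and M. Johansson, "Asynchronous Iterations in Optimization: New Sequence Results and Sharper Algorithmic Guarantees," arXiv:2109.04522.

[8] H. Avron, A. Druinsky, and A. Gupta, "Revisiting Asynchronous Linear Solvers: Provable Convergence Rate Through Randomization," arXiv:1304.6475.

[9] E. Carson and Y. Ma, "Asynchronous Jacobi and Randomized Gauss–Seidel Methods in Shared and Distributed Memory: A Unified Convergence-Rate Analysis," arXiv:2609.15605.

[10] R. Hannah and W. Yin, "On Unbounded Delays in Asynchronous Parallel Fixed-Point Algorithms," arXiv:1609.04746.

[11] G. Pisier, *Martingales in Banach Spaces*. Cambridge University Press, 2016.

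[12] L. C. Young, "An Inequality of the Hölder Type, Connected with Stieltjes Integration," *Acta Mathematica*, vol. 67, 1936.

[13] R. M. Łochowski, "A New Theorem on the Existence of the Riemann–Stieltjes Integral and an Improved Version of the Loève–Young Inequality," *Journal of Inequalities and Applications*, 2015.

[14] L. Tartar, "Interpolation non linéaire et régularité," *Journal of Functional Analysis*, vol. 9, 1972.

[15] I. C. Gohberg and M. G. Krein, *Theory and Applications of Volterra Operators in Hilbert Space*. American Mathematical Society, 1970.

[16] S. Kwapień and A. Pełczyński, "The Main Triangle Projection in Matrix Spaces and its Applications," *Studia Mathematica*, vol. 34, 1970.

## Appendix A: Proofs of Sec. III

*Proof of Lemma 1:* (a) Homogeneity follows from $E_{cf}(\delta)=|c|E_f(\delta/|c|)$ for $c\ne0$. For $0<a<1$,

$$E_{f+g}(\delta)\le E_f(a\delta)+E_g((1-a)\delta).$$

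Hence $N(f+g)^2\le N(f)^2/a+N(g)^2/(1-a)$. Taking the infimum over $a$ gives the triangle inequality.

A padded sequence satisfies $V(g)\ge2\max|g|$. Therefore $E_f(\delta)\ge2(\max|f|-\delta)_+$, with equality for length one. Integration gives the remaining claim.

(b) Resampling $f$ and $g$ by the same map increases neither $\max|f-g|$ nor $V(g)$.

(c) Replacing $g$ by $\varphi\circ g$ gives $E_{\varphi\circ f}(L\delta)\le LE_f(\delta)$. Integrate over $\delta$. ∎

Proposition 1 needs three further lemmas. For an interval $I=[s,t]$ with integer endpoints $s<t$, write $f(I)=f(t)-f(s)$. Intervals are *nonoverlapping* if their interiors are disjoint.

A real sequence $f$ is *controlled* by $\pi_1\ge\pi_2\ge\dots\ge0$ if, for every $k$ and all nonoverlapping $I_1,\dots,I_k$ in its domain,

$$\sum_{l=1}^k|f(I_l)|\le\pi_1+\dots+\pi_k.$$

*Lemma 2:* Let $f$ be a real sequence on $\{0,\dots,T\}$. There are $\pi_1\ge\pi_2\ge\dots\ge0$ and an unpadded sequence $\psi$ on $\{0,\dots,T+1\}$ such that $\pi$ controls both the padded $f$ and $\psi$, and

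$$\sum_j\pi_j^2\le4N(f)^2,\qquad\sum_{t=0}^{T+1}\psi(t)\big(f(t)-f(t-1)\big)=2N(f)^2.$$

*Proof:* The function $E=E_f$ is the value of a parametric linear program. It is convex, nonincreasing, piecewise linear and eventually zero. Thus $\nu=-E'$ is a nonincreasing step function, and integration by parts gives $\int_0^\infty\delta\,\nu(\delta)\,d\delta=N(f)^2$.

Let $d(s)$ be the length of $\{\delta>0:\nu(\delta)>s\}$, and put $\pi_j=\int_{2j-2}^{2j}d(s)\,ds$. By Cauchy–Schwarz and Fubini's theorem,

$$\sum_j\pi_j^2\le2\int_0^\infty d(s)^2\,ds=4\int_0^\infty\delta\,\nu(\delta)\,d\delta=4N(f)^2.$$

With $\delta_k=d(2k)$, we also have

$$\sum_{j\le k}\pi_j=\int_0^\infty\min\{2k,\nu(\delta)\}\,d\delta=2k\delta_k+E(\delta_k). \tag{13}$$

Comparing $f$ with a minimizer for $E(\delta_k)$ shows that $k$ nonoverlapping increments of $f$ have total size at most (13). So $\pi$ controls $f$.

For $\chi$ on $\{0,\dots,T+1\}$, let $\langle\chi,df\rangle=\sum_{t=0}^{T+1}\chi(t)(f(t)-f(t-1))$ and $V_0(\chi)=\sum_{t=0}^T|\chi(t+1)-\chi(t)|$. We have $V(g)=\max_{|\chi|\le1}\langle\chi,dg\rangle$. Summation by parts and the minimax theorem give

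$$E(\delta)=\max_{|\chi|\le1}\big\{\langle\chi,df\rangle-\delta V_0(\chi)\big\}.$$

On each bounded linear piece of $E$, choose a maximizer at one interior point, and call it $\chi_\delta$ throughout the piece. It defines an affine minorant of $E$ that touches $E$ at that point, and hence agrees with $E$ on the piece. On the final piece, where $E=0$, take $\chi_\delta=0$. Then, for almost every $\delta$,

$$V_0(\chi_\delta)=\nu(\delta),\qquad\langle\chi_\delta,df\rangle=E(\delta)+\delta\,\nu(\delta).$$

Set $\psi=\int_0^\infty\chi_\delta\,d\delta$. Then $\langle\psi,df\rangle=2N(f)^2$. Any $k$ nonoverlapping increments of $\chi_\delta$ have total size at most $\min\{2k,\nu(\delta)\}$. By (13), $\pi$ controls $\psi$. ∎

For a finite sequence of vectors $y$, define

$$\beta_k(y)=\max_{I_1,\dots,I_k}\ \min_{l}\|y(I_l)\|,$$

where the intervals are nonoverlapping. Put $\beta_k(y)=0$ if $k$ such intervals do not exist.

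*Lemma 3:* Let $f=(f_1,\dots,f_n)$ be a finite sequence of vectors, with $f_i$ controlled by $(\pi_{ij})_{j\ge1}$. For every $M\succeq0$,

$$\sum_{k\ge1}\beta_k(M^{1/2}f)^2\le\frac{11}2\,\omega(M)\sum_{i,j}\pi_{ij}^2.$$

*Proof:* Put $q_j=(\sum_i\pi_{ij}^2)^{1/2}$, which is nonincreasing in $j$. Fix an orthonormal eigenbasis of $M$, and let $P_d$ be the projection onto the first $d$ eigenvectors. Let $\epsilon_d=\lambda_d-\lambda_{d+1}$, with $\lambda_{n+1}=0$, and let $h_d=\sum_{k\le d}1/k$. Then

$$M=\sum_d\epsilon_dP_d,\qquad\lambda_1=\sum_d\epsilon_d,\qquad\omega(M)=\sum_d\epsilon_dh_d.$$

*Step 1: reduction to permutations.* Fix $k$ nonoverlapping intervals. Let $Z$ be the $n\times k$ matrix with entries $Z_{il}=f_i(I_l)$ and columns $Z_l$. The smallest of the $k$ increments of $M^{1/2}f$ has norm at most

$$\Phi(Z)=\frac1k\sum_{l=1}^k\|M^{1/2}Z_l\|.$$

Any $j$ entries of row $i$ have absolute sum at most $\pi_{i1}+\dots+\pi_{ij}$. By summation by parts, every linear functional of this row is at most its value at some signed permutation of $(\pi_{i1},\dots,\pi_{ik})$. So the row lies in the convex hull of these signed permutations. Since $\Phi$ is convex, it suffices to bound $\Phi(Z)$ when $|Z_{il}|=\pi_{i,j(i,l)}$, where each $j(i,\cdot)$ permutes $\{1,\dots,k\}$.

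*Step 2: splitting the entries.* For each $d$, write $Z_l=S_{dl}+L_{dl}$. The vector $L_{dl}$ keeps the entries with $16d^2j(i,l)\le k$, and $S_{dl}$ keeps the rest. The triangle inequality gives

$$\|M^{1/2}Z_l\|\le\Big(\sum_d\epsilon_d\|S_{dl}\|^2\Big)^{1/2}+\Big(\sum_d\epsilon_d\|P_dL_{dl}\|^2\Big)^{1/2}. \tag{14}$$

By Cauchy–Schwarz, the average over $l$ of the first term is at most

$$A_k=\Big(\frac1k\sum_d\epsilon_d\sum_{j:\ j\le k<16d^2j}q_j^2\Big)^{1/2}.$$

For the second term, expand $L_{dl}$ in coordinate vectors. The triangle inequality bounds that term by

$$\sum_i\pi_{i,j(i,l)}\Big(\sum_{d:\ 16d^2j(i,l)\le k}\epsilon_d(P_d)_{ii}\Big)^{1/2}.$$

Average over $l$, reindex each row by $j$, and apply Cauchy–Schwarz in $i$. Since $\operatorname{tr}P_d=d$, the average is at most

$$B_k=\frac1k\sum_{j\le k}q_j\,\phi(k/j),\qquad\text{where }\ \phi(r)^2=\sum_{d:\ 16d^2\le r}d\,\epsilon_d.$$

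Thus $\beta_k(M^{1/2}f)\le A_k+B_k$.

*Step 3: summing $A_k$.* Grouping the terms in blocks of length $j$ gives $\sum_{k=j}^{16d^2j-1}1/k\le h_{16d^2-1}$. The difference $h_{K-1}-\ln K$ is less than Euler's constant, so $h_{16d^2-1}\le3.35+2\ln d$. Also $2\ln d\le3(h_d-1)$, because $k\ln\frac k{k-1}\le\frac32$ for $k\ge2$. Hence $h_{16d^2-1}\le3.35\,h_d$, and

$$\sum_kA_k^2\le3.35\,\omega(M)\|q\|^2. \tag{15}$$

*Step 4: summing $B_k$.* Put $q(u)=q_{\lceil u\rceil}$ for $u>0$. The function $\phi$ is nondecreasing and vanishes below 16, so

$$B_k\le\frac1k\int_0^kq(u)\phi(k/u)\,du=\int_{16}^\infty q(k/r)\,\phi(r)\,r^{-2}dr.$$

Since $q$ is nonincreasing, $\sum_kq(k/r)^2\le r\|q\|^2$. Minkowski's inequality gives

$$\Big(\sum_kB_k^2\Big)^{1/2}\le\|q\|\int_{16}^\infty\phi(r)r^{-3/2}dr.$$

By Cauchy–Schwarz, the square of the last integral is at most

$$\int_{16}^\infty r^{-3/2}dr\cdot\int_{16}^\infty\phi(r)^2r^{-3/2}dr=\frac12\sum_d\frac{d\,\epsilon_d}{2d}=\frac{\lambda_1}4\le\frac{\omega(M)}4.$$

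Combine this with (15), and note that $(\sqrt{3.35}+\frac12)^2<\frac{11}2$. ∎

*Lemma 4:* Let $w$ be a padded sequence of vectors on $\{-1,\dots,T+1\}$, and let $\eta$ be a sequence of vectors on $\{0,\dots,T+1\}$. Then

$$\Big|\sum_{t=0}^{T+1}\eta(t)^{\mathsf T}\big(w(t)-w(t-1)\big)\Big|\le2\sum_k\beta_k(\eta)\beta_k(w).$$

*Proof:* For integers $-1=r_0<r_1<\dots<r_{m+1}=T+1$, consider

$$J=\sum_{j=1}^{m+1}\eta(r_j)^{\mathsf T}\big(w(r_j)-w(r_{j-1})\big).$$

When all integers are used, $J$ is the sum to be bounded. When $m=0$, the padding gives $J=0$. Deleting an interior point $r_j$ changes $J$ by

$$\big(\eta(r_{j+1})-\eta(r_j)\big)^{\mathsf T}\big(w(r_j)-w(r_{j-1})\big).$$

Let $k=\lceil m/2\rceil$. The first factor has norm above $\beta_k(\eta)$ for at most $k-1$ indices $j$. The second has norm above $\beta_k(w)$ for at most $k-1$ indices. Since $2(k-1)<m$, some deletion changes $J$ by at most $\beta_k(\eta)\beta_k(w)$ in absolute value. Delete points in this way until none is left. Each value of $k$ occurs at most twice. ∎

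*Proof of Proposition 1:* Translate so that $x^*=0\in Q$, and write $f=x(\cdot)$. For $a=1,2$, let $G_a=\nabla F_a-\nabla F_a(0)$. We bound the two parts separately.

For $G_1$, we may assume $\alpha>0$. Put $z=G_1\circ f$ and fix $\delta$. Choose $g_j$ attaining $E_{f_j}(\delta v_j)$. Clipping $g_j$ to the $j$th side of $Q$ increases neither its variation nor its distance from $f_j$, so we may take $g(t)\in Q$.

Integrating (6) along segments shows that $z_i$ differs from $(G_1\circ g)_i$ by at most $\alpha\delta v_i$. The Hessian is symmetric, so (6) also bounds its weighted column sums. This gives $\sum_iv_iV((G_1\circ g)_i)\le\alpha\sum_jv_jV(g_j)$. Therefore

$$\sum_iv_iE_{z_i}(\alpha\delta v_i)\le\alpha\sum_jv_jE_{f_j}(\delta v_j).$$

Integration over $\delta$ yields $N(z)^2/\alpha\le\alpha N(f)^2$, that is, $N(G_1\circ f)\le\alpha N(f)$.

For $G_2$, we may assume $M\succ0$, by adding $\varepsilon I$ and letting $\varepsilon\to0$. Now put $z=G_2\circ f$, $y=M^{1/2}f$ and $w=M^{-1/2}z$, all padded. By (7), the matrix $M^{-1/2}\nabla^2F_2M^{-1/2}$ has spectral norm at most one on $Q$. So $\|w(I)\|\le\|y(I)\|$ for every interval $I$, and $\beta_k(w)\le\beta_k(y)$.

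Apply Lemma 2 to each $z_i$ to obtain $\psi_i$, and set $\eta=M^{1/2}\psi$. Lemmas 2 and 3 give

$$\sum_k\beta_k(\eta)^2\le22\,\omega(M)N(z)^2,\qquad\sum_k\beta_k(y)^2\le22\,\omega(M)N(f)^2.$$

By Lemma 2, Lemma 4 and Cauchy–Schwarz,

$$2N(z)^2=\sum_t\eta(t)^{\mathsf T}\big(w(t)-w(t-1)\big)\le44\,\omega(M)N(z)N(f).$$

Thus $N(G_2\circ f)\le22\,\omega(M)N(f)$. The triangle inequality and (8) complete the proof. ∎

*Proof of Theorem 1:* Put $F=C$, $e(t)=p(t)-p^*$ and $z(t)=\nabla F(x(t))-\nabla F(x^*)$. For $t\in\mathcal T_i$,

$$e_i(t+1)=\varphi_i(e_i(t))+\gamma z_i(t), \tag{16}$$

where $\varphi_i(e)=(1-\gamma)e$. We use only (9) and the fact that $\varphi_i$ is $(1-\gamma)$-Lipschitz with $\varphi_i(0)=0$.

Fix a horizon $T$. For $t_m\le T$, let $N_m$ be the norm $N$ of $e$ restricted to $[t_m,T]$.

Suppose $s_m\le T$. On $[s_m,T]$, the map $\tau_i$ is nondecreasing with values in $[t_m,T]$. Hence $x_i-x_i^*$ is obtained there by resampling $e_i|_{[t_m,T]}$ and applying a 1-Lipschitz function that fixes zero. Lemma 1 and (9) give

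$$N\big(z|_{[s_m,T]}\big)\le\rho N_m. \tag{17}$$

Let $u_i(t)$ be the last element of $\mathcal T_i$ before $t$. For $t\in[t_{m+1},T]$, it lies in $[s_m,T]$ and is nondecreasing in $t$. By (16),

$$e_i(t)=\varphi_i\big(e_i(u_i(t))\big)+\gamma z_i(u_i(t)). \tag{18}$$

Lemma 1 and (17) now give $N_{m+1}\le(1-\gamma)N_m+\gamma\rho N_m=\theta N_m$.

To bound $N_0$, note that $s_0=0$. When no update precedes $t$, set $u_i(t)=-1$, the padding index. Then (18) holds on all of $[0,T]$ once we add

$$e_i(0)\,\mathbf 1[t=0]+e_i(1)\,\mathbf 1[1\le t\le\min\mathcal T_i]$$

to its right side. Each added term is a resampling of a sequence of length one. Hence

$$N_0\le\theta N_0+\|e(0)\|+\|e(1)\|.$$

The number $N_0$ is finite, and $\|e(T)\|\le N_m\le\theta^mN_0$ by Lemma 1(a). This proves the second inequality in (10) at $t=T$. The first holds because each $X_i$ is 1-Lipschitz. ∎

*Proof of Proposition 2:* At $t\in\mathcal T_i$ we have $x_i(t)=X_i(p_i(t))$. So (16) holds for the given $F$, with

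$$\varphi_i(e)=(1-\gamma)e+\gamma\big[c_i'(X_i(p_i^*+e))-c_i'(x_i^*)\big].$$

This function fixes zero, and its difference quotients lie in $[1-\gamma-\gamma\ell,\ 1-\gamma]$. It is therefore $(1-\gamma)$-Lipschitz when $\gamma(2+\ell)\le2$. The proof of Theorem 1 applies. ∎

## Appendix B: Proofs of Secs. IV and V

The two constructions use the following move. Suppose that the held demands are fixed and $\nabla_iC(x)>1$. Then finitely many updates (4) bring $p_i$ to at least $1$. Likewise, if $\nabla_iC(x)<-1$, they bring $p_i$ to at most $-1$. We call this *driving* the price, and always use at least one update.

*Proof of Theorem 2:* If $\lambda_1>1$, take $H=M=\operatorname{diag}(\lambda_k)$ and start user 1 at demand $1$. Alternately drive its price and deliver its reply. Its demand alternates between $1$ and $-1$. The other users stay at zero, and they update and reply once per cycle.

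Now suppose $\lambda_1\le1$. Put $r=\lfloor n/4\rfloor$ and $S=\sum_{k=1}^r\lambda_{2k}/(2k-1)$. In the sum $\sum_j\lambda_j/j$, the terms with $2\le j\le2r+1$ total at most $2S$. There are at most $2r+2$ later terms, each at most $\lambda_1/(2r+2)$. Thus $2+\pi<2\lambda_1+2S$. This gives $S>\pi/2$, and in particular $r\ge1$.

*The cost.* Let $\vartheta_k=(2k-1)\pi/(2r)$ for $1\le k\le r$. Define matrices of order $2r$ by

$$W_{jl}=\frac1{2r}\sum_{k=1}^r\lambda_{2k}\cos\big(\vartheta_k(j-l)\big),\qquad K_{jl}=\frac1{2r}\sum_{k=1}^r\lambda_{2k}\sin\big(\vartheta_k(j-l)\big).$$

Let

$$H_0=\begin{pmatrix}W&K\\-K&W\end{pmatrix},$$

extended by zeros to order $n$. The vectors $(e^{-\mathrm i\vartheta_kj}/\sqrt{2r})_j$ are orthonormal, so the nonzero eigenvalues of the Hermitian matrix $W-\mathrm iK$ are $\lambda_2,\lambda_4,\dots,\lambda_{2r}$. Its real form $H_0$ has each of them twice.

Set $H=(1-\varepsilon)H_0+\varepsilon\lambda_nI$ for a small $\varepsilon>0$. Then $H\succ0$, and its $j$th eigenvalue is at most $\lambda_j$. So $H\preceq M$ for a matrix $M$ with the same eigenvectors and the prescribed eigenvalues.

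*The marginal costs.* The blocks of $H_0$ define two groups of $2r$ users. Call the $j$th users of the two groups *pair $j$*. Suppose that the held demands are $+1$ for all pairs before $j$ and $-1$ for all pairs after $j$, and that pair $j$ has demands $(+1,-1)$.

Since $e^{2r\mathrm i\vartheta_k}=-1$,

$$\sum_{l<j}e^{\mathrm i\vartheta_k(j-l)}-\sum_{l>j}e^{\mathrm i\vartheta_k(j-l)}=\sum_{d=1}^{2r-1}e^{\mathrm i\vartheta_kd}=\mathrm i\cot(\vartheta_k/2).$$

The two entries of $H_0x$ at pair $j$ are therefore $(g,-g)$, where

$$g=\frac1{2r}\sum_{k=1}^r\lambda_{2k}\big(1+\cot(\vartheta_k/2)\big)\ge\frac2\pi S>1.$$

Here we used $1+\cot u\ge1/\sin u\ge1/u$ on $(0,\pi/2]$. For small $\varepsilon$, the corresponding entries of $Hx$ are still above $1$ and below $-1$.

*The schedule.* Choose $p(0)$ and $p(1)$ so that the following holds. All held demands in both groups are $-1$. The first group has unanswered prices at most $-1$, and the second has answered prices at least $1$. For $j=1,\dots,2r$ in turn:

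1. Deliver the reply $+1$ of the first user of pair $j$.
2. Drive the first price of the pair to at least $1$, and the second to at most $-1$.
3. Deliver the reply $+1$ of the second user.

Step 2 is possible by the computation above. After this sweep, the starting description holds with all signs reversed, so we can repeat with alternating signs forever. The remaining users stay at zero, and they update and reply once per sweep. Every delivered reply answers its user's latest price, so Assumption 1 holds. The demands of both groups keep alternating between $-1$ and $1$. ∎

*Proof of Proposition 3:* Let $w_1,\dots,w_n$ be the normalized columns of the Sylvester–Hadamard matrix, whose entries are $\pm n^{-1/2}$. For independent uniform signs $\zeta_k$, put

$$M=\sum_k\lambda_kw_kw_k^{\mathsf T},\qquad H=\sum_k\frac{2+\zeta_k}3\,\lambda_kw_kw_k^{\mathsf T}.$$

Then $0\prec H\preceq M$. If users are indexed by binary strings, $H_{ij}$ depends only on $i\oplus j$. So all absolute row sums have a common value $R$.

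Let $Y=\sum_k\zeta_k\lambda_k$. Each $H_{ij}$ is a constant plus a symmetric variable distributed as $Y/(3n)$, so $\mathbf E|H_{ij}|\ge\mathbf E|Y|/(3n)$. Since $\mathbf EY^4\le3(\mathbf EY^2)^2$, Hölder's inequality gives $\mathbf E|Y|\ge\|\lambda\|/\sqrt3$. Some choice of signs therefore has $R\ge\|\lambda\|/(3\sqrt3)\ge\|\lambda\|/6$.

Suppose $R>1$. We build finite phases, in each of which every price takes a value at least $1$ and a value at most $-1$. The first phase consists of $p(0)=\mathbf 1$ and $p(1)=-\mathbf 1$.

By choosing the times $\tau_j$ within the previous phase, we can make the held demands equal to any sign vector. For each $i$, use a sign vector matching row $i$ of $H$, and then its negative. These give $\nabla_iC=R$ and $\nabla_iC=-R$, so $p_i$ can be driven to both sides. This completes the next phase. Every price is updated infinitely often and $\tau_j(t)\to\infty$, but the prices do not converge. ∎

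*Proof of Proposition 4:* It suffices to prove (9) for $F=C$. Put $\kappa_g=22\,\omega(M_g)$ and $\kappa=\max_i\sum_{g:\,i\in S_g}\kappa_g$. Groups with $\kappa_g=0$ have constant gradients and can be omitted.

Let $f=x(\cdot)-x^*$ and $z^g=\nabla C_g(x(\cdot))-\nabla C_g(x^*)$. We apply Proposition 1 to the users in $S_g$; restricting $M_g$ to these users does not increase its eigenvalues. This gives $N(z^g)^2\le\kappa_g^2\sum_{i\in S_g}N(f_i)^2$. By the triangle inequality and Cauchy–Schwarz,

$$N\Big(\sum_gz^g\Big)^2\le\sum_i\Big(\sum_{g:\,i\in S_g}N(z_i^g)\Big)^2\le\kappa\sum_g\frac{N(z^g)^2}{\kappa_g}\le\kappa^2N(f)^2.$$

The part $F_1$ contributes at most $\alpha N(f)$, again by Proposition 1. Hence (9) holds with $\rho=\alpha+\kappa$, and the proof of Theorem 1 applies. ∎
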